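# Interneurons accelerate online whitening from every initialization

Claude

*Autonomous unpublished manuscript*

## Abstract

A recurrent network can learn to whiten its inputs using either direct lateral connections or interneurons. Lipshutz, Pehlevan and Chklovskii (2023) compared the gradient flows of the two networks. They found that the convergence time grows logarithmically with the initial weights when interneurons are used, and linearly otherwise. We prove this separation for the online algorithms themselves, with one sample per update, a constant step size and inputs with bounded fourth moments. The unmodified network with interneurons reaches any prescribed accuracy from every full-rank initialization, using a step size that depends on neither the initialization nor the scale of the inputs. Its expected convergence time is logarithmic in the initialization. For Gaussian inputs, we determine the exact leading term of this time and the order of the residual error. The network with direct connections needs linearly many samples at every constant step size. For the gradient flows, we remove the restriction to spectral initializations and halve the general upper bound for interneurons, which is optimal.

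## 1 Introduction

Sensory circuits are thought to decorrelate their responses and to readjust when the stimulus statistics change (Barlow & Földiák, 1989). Networks with Hebbian and anti-Hebbian synapses can do this one sample at a time, with feedback that is either direct or routed through interneurons (Plumbley, 1993; Pehlevan & Chklovskii, 2015). After a large change, the weights may be far from their new target. How many samples does each circuit need to recover?

Lipshutz et al. (2023), henceforth LPC, studied this question in the continuum limit. For initial weights that commute with the input covariance, they proved that the convergence time is linear in the initialization for direct connections and logarithmic for interneurons. For other initializations, they obtained an upper bound for interneurons that is twice as large. They examined the online algorithms numerically.

A result on gradient flows does not count samples. The curvature of the whitening objective is unbounded, so the step size needed to follow the flow could depend on the initialization and erase the advantage. Moreover, a single sample can throw small weights far past their target. In this work, we show that the advantage of interneurons survives. With a constant step size $\eta$ chosen independently of the initialization, the expected convergence time for Gaussian inputs is

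$$
\frac{\log R_0}{2\log\frac1{1-\eta}}+\text{a term bounded uniformly over initializations},
$$

where $R_0$, defined in equation 6, measures the mismatch between the initial and optimal weights. The upper bound requires only fourth moments.

To our knowledge, no such finite-step guarantee was available for this network. Duong et al. (2023a;b) derived related circuits that use gain modulation. Centorrino et al. (2025) and Lipshutz & Lipshutz (2026) analyzed the global dynamics of a related principal subspace network in continuous time, and Chou & Wang (2020) obtained online rates for Oja's single neuron. Li (2024) studied the whitening objective as a criterion for fitting preconditioners, focusing on different, normalized updates. Jain et al. (2017) proved global convergence of deterministic gradient descent for the matrix square root, with a step size that shrinks polynomially with the conditioning of the initialization. Our proof uses the drift method (Meyn & Tweedie, 1993). The new ingredient is a Lyapunov function whose drift inequality holds at every state, including states where one update is large.

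In summary, we strengthen Propositions 1 and 2 of LPC in three ways: (i) their convergence times extend to all initializations, with sharp leading constants (Propositions 1 and 2); (ii) the separation holds for the online algorithms (Proposition 3 and Theorem 1, our main result); and (iii) lower bounds match the online convergence time and residual error (Proposition 4).

## 2 Statistical whitening

Let $n\ge2$ and let the centered inputs $x_t\in\mathbb R^n$ have positive definite covariance $C$. Write $L:=C^{1/2}$, and let $\lambda_{\min},\lambda_{\max}$ be the extreme eigenvalues of $L$. ZCA whitening is the map $x\mapsto L^{-1}x$. Our step size condition involves $C$ only through

$$
\Gamma:=\operatorname{Tr}(L)\operatorname{Tr}(L^{-1}),\qquad \max\Big\{n^2,\frac{\lambda_{\max}}{\lambda_{\min}}\Big\}\le\Gamma\le n^2\frac{\lambda_{\max}}{\lambda_{\min}} .
$$

A network with effective recurrent matrix $A\succ0$ has output $y=A^{-1}x$ and output covariance $P:=A^{-1}CA^{-1}$. LPC measure accuracy by

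$$
\ell(A):=\|C-A^2\|_F,\qquad \operatorname{err}(A):=\|P-I\|_F .
$$

Let $Z:=A^{-1}L$, so that $P=ZZ^\top$, and define

$$
d:=\|Z-I\|_F,\qquad D:=d^2+\operatorname{Tr}(Z+Z^{-1}-2I),\qquad \Psi:=\operatorname{Tr}Z^{-1}+\log\det Z-n .
$$

Here $d^2$ is the mean squared distance between the output and the ZCA-whitened input, and $\Psi$ is Stein's loss (James & Stein, 1961) for $A$ as an estimate of $L$. We write $\|\cdot\|$ for the operator norm. Near the optimum, $D$ is comparable to the squared whitening error.

**Lemma 1.** *For every $A\succ0$, we have $0\le\Psi\le D-d^2$ and $\operatorname{err}(A)\le 2d+d^2$. If $\operatorname{err}(A)\le\frac12$, then $D\le3\operatorname{err}(A)^2$ and $\|A\|\le\sqrt2\lambda_{\max}$.*

All proofs are in Appendix A.

## 3 Networks for ZCA whitening

As in LPC, the neural activities equilibrate before each synaptic update.

**Algorithm 1 (direct recurrent connections).** Starting from $M_0\succ0$, iterate

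$$
y_t=M_t^{-1}x_t,\qquad M_{t+1}=M_t+\eta(y_ty_t^\top-I).
$$

The neural dynamics that produce $y_t$ are stable only while $M_t\succ0$.

**Algorithm 2 (interneurons).** Starting from a full-rank $W_0\in\mathbb R^{n\times k}$ with $k\ge n$, iterate

$$
y_t=(W_tW_t^\top)^{-1}x_t,\qquad z_t=W_t^\top y_t,\qquad W_{t+1}=W_t+\eta(y_tz_t^\top-W_t).
$$

With $A_t:=W_tW_t^\top$ and $\hat C_t:=x_tx_t^\top$, Algorithm 2 reads

$$
W_{t+1}=\big((1-\eta)I+\eta S_t\big)W_t,\qquad S_t:=A_t^{-1}\hat C_tA_t^{-1}.\tag{1}
$$

For $0<\eta<1$, this update preserves full rank. The offline algorithm is equation 1 with $\hat C_t=C$. One assumption covers both versions. Let $\mathbb E_t$ and $\Pr_t$ denote conditioning on the history before $\hat C_t$ is revealed.

**Assumption 1.** The matrices $\hat C_t$ are positive semidefinite, $\mathbb E_t\hat C_t=C$, and there is $K\ge1$ such that $\mathbb E_t(w^\top\hat C_tw)^2\le K(w^\top Cw)^2$ for all $w\in\mathbb R^n$.

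Independent Gaussian inputs satisfy this with $K=3$, and the offline algorithm satisfies it with $K=1$. Throughout, $\sigma_{\min}$ and $\sigma_{\max}$ are the extreme eigenvalues of $M_0$ or $A_0$.

## 4 Analyses of continuous synaptic dynamics

The continuum limits of the two algorithms are

$$
\dot M=M^{-1}CM^{-1}-I,\qquad\qquad \dot W=(A^{-1}CA^{-1}-I)W,\quad A=WW^\top .
$$

Both decrease $\operatorname{Tr}(A^{-1}C+A)$, with $A=M$ in the first case. This function has compact sublevel sets in the positive definite cone, so the solutions exist for all $t\ge0$. Let $t_\varepsilon$ be the first time at which $\ell\le\varepsilon$, and let $\log_+:=\max\{\log,0\}$.

### 4.1 Gradient flow analysis of Algorithm 1

LPC state the following lower bound for spectral initializations. It holds in general, and there is an upper bound with the same leading term.

**Proposition 1.** *For every $M_0\succ0$ and $\varepsilon>0$,*

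$$
\sigma_{\max}-\sqrt{\lambda_{\max}^2+\varepsilon}\ \le\ t_\varepsilon\ \le\ \sigma_{\max}+\lambda_{\max}\log_+\frac{4\sqrt n\,\lambda_{\max}^2}{\varepsilon}.
$$

### 4.2 Gradient flow analysis of Algorithm 2

LPC prove that $t_\varepsilon=\frac14\log_+(\ell(A_0)/\varepsilon)$ for spectral initializations, and that $t_\varepsilon\le\frac12\log_+(\ell(A_0)/\varepsilon)$ in general. In fact, spectral initializations are the slowest.

**Proposition 2.** *For every full-rank $W_0$ and $t\ge0$,*

$$
n^{-1/2}\,|\operatorname{Tr}(A_0^2-C)|\,e^{-4t}\ \le\ \ell(A(t))\ \le\ \ell(A_0)\,e^{-4t}.
$$

*Hence $t_\varepsilon\le\frac14\log_+(\ell(A_0)/\varepsilon)$. The upper bound on $\ell(A(t))$ is strict for $t>0$ unless $A_0$ commutes with $C$.*

## 5 Analyses of discrete synaptic dynamics

### 5.1 Analysis of Algorithm 1

Raising the step size cannot remove the linear convergence time of the direct network, because a large step destroys positive definiteness.

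**Proposition 3.** *Run Algorithm 1 on any input sequence with any constant step size. If $M_0,\dots,M_{t+1}$ are positive definite and $\operatorname{err}(M_t)\le\frac12$, then*

$$
t\ge\frac{\sigma_{\max}}{\sqrt2\,\lambda_{\max}}-1 .
$$

*For nonincreasing step sizes, the same hypotheses give $t\ge(\sigma_{\max}-\sqrt2\lambda_{\max})/\sigma_{(2)}$, where $\sigma_{(2)}$ is the second smallest eigenvalue of $M_0$.*

### 5.2 Analysis of Algorithm 2

For the rest of this section, Assumption 1 is in force. Set

$$
\rho:=1-\eta,\qquad\beta:=\eta/\rho,\qquad\theta:=K\Gamma\eta,\qquad\mu:=K\Gamma\beta .
$$

To first order in $\eta$, one update lowers the expectation of $\Psi$ by $2\eta D$. The second-order term can dominate when $A^{-1}$ is large. We track this with three ratios, each equal to 1 at the optimum:

$$
u:=\frac{\operatorname{Tr}(CA^{-1})}{\operatorname{Tr}L},\qquad v:=\frac{\operatorname{Tr}A^{-1}}{\operatorname{Tr}L^{-1}},\qquad h:=\frac{\operatorname{Tr}A}{\operatorname{Tr}L}.
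$$

Our bound on the second-order growth of $u$ is, for small updates, about $\mu u^2$ times the Hebbian decrease of $v$. Passing $u$ through a saturating function cancels this factor, which motivates the definitions

$$
F:=v+\frac{u}{1+\sqrt{8\mu}\,u},\qquad \Lambda:=1+F+\frac h{\Gamma^2}+2v^3.\tag{2}
$$

**Lemma 2.** *There is an absolute constant $c_0\ge1$ such that, if $\mu\le\frac1{32}$, then at every state*

$$
\mathbb E_tF_{t+1}\le(1-2\beta)F_t+40\beta,\tag{3}
$$

$$
\mathbb E_t\Lambda_{t+1}\le\rho^2\Lambda_t+c_0\eta.\tag{4}
$$

Call a state *safe* if $F<F_*:=1/(8\sqrt\mu)$.

**Lemma 3.** *If $\mu\le\frac1{64}$ and $A_t$ is safe, then*

$$
\mathbb E_t\Psi_{t+1}\le\Psi_t-\eta D_t+42\eta\mu.\tag{5}
$$

*For the offline algorithm, the last term can be omitted.*

We now state the main result. Define

$$
R_0:=\max\Big\{1,\ \frac{\sigma_{\max}}{\lambda_{\max}},\ \Big(\frac{\lambda_{\min}}{\sigma_{\min}}\Big)^3\Big\},\qquad T_0:=\frac{\log R_0}{2\log(1/\rho)}.\tag{6}
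$$

The convergence time and the loss averaged over one synaptic time constant are

$$
\tau_\varepsilon:=\min\{t\ge0:\operatorname{err}(A_t)\le\varepsilon\},\qquad \bar D_t:=\frac1J\sum_{j=t}^{t+J-1}D_j,\quad J:=\lceil1/\eta\rceil .
$$

**Theorem 1.** *There are absolute constants $c,c_1>0$ such that the following holds under Assumption 1, for every $k\ge n$, every full-rank $W_0$, every $\varepsilon\in(0,\frac12]$ and every step size with $\theta=K\Gamma\eta\le c$.*

*(a) If $\theta\le c\varepsilon^2$, then*

$$
\mathbb E\tau_\varepsilon\le T_0+c_1\,\eta^{-1-c_1\sqrt\theta}\log(1/\eta).
$$

*(b) For every $t\ge T_0+c_1\eta^{-1}\log(1/\eta)$ and $\delta>0$,*

$$
\Pr\big(\bar D_t>\theta/\delta\big)\le c_1\big(\delta+\sqrt\theta\log(1/\eta)\big).
$$

*(c) For the offline algorithm, $\operatorname{err}(A_t)\le\varepsilon$ for all $t\ge T_0+c_1\eta^{-1}\log\frac1{\eta\varepsilon}$.*

The initialization enters only through $T_0$. The factor $\eta^{-c_1\sqrt\theta}$ is bounded by an absolute constant once $\theta\le1/\log^2(K\Gamma)$. Choosing $\theta=c\min\{\varepsilon^2,1/\log^2(K\Gamma)\}$ therefore gives

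$$
\mathbb E\tau_\varepsilon=O\Big(K\Gamma\,\max\{\varepsilon^{-2},\log^2(K\Gamma)\}\,\log\frac{K\Gamma R_0}{\varepsilon}\Big).
$$

### 5.3 Lower bounds for Algorithm 2

Neither the leading term $T_0$ nor the error level $\Gamma\eta$ can be improved.

**Proposition 4.** *Let $\theta\le c$ and $\varepsilon\le\frac12$, and let $W_0$ have full rank. With $c_1$ enlarged if necessary, the online algorithm with i.i.d. Gaussian inputs satisfies:*

*(a) $\mathbb E\tau_\varepsilon\ge T_0-c_1\eta^{-1}\log(1/\eta)$. The same bound holds for the offline algorithm.*

*(b) $\Pr(\bar D_t\le\delta\,\Gamma\eta)\le c_1(\delta+\eta)$ for every $t\ge0$ and $\delta>0$.*

Thus, for Gaussian inputs and $\theta\le c\varepsilon^2$, we have $\mathbb E\tau_\varepsilon/T_0\to1$ as $R_0\to\infty$. The cube in $R_0$ has no counterpart in the gradient flow. It arises because the first update turns a very small eigenvalue $\sigma$ into one of order $\sigma^{-3}$.

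## 6 Discussion

We have shown that the acceleration found by LPC, a recurrent analogue of implicit acceleration (Arora et al., 2018), is an exponential separation in the number of samples. Suppose that a network is perfectly adapted and the input amplitude then changes by a large factor $\alpha$. Since $K$ and $\Gamma$ are unchanged, the network with interneurons can keep its step size. To leading order in $\log\alpha$, it recovers within $(\log\alpha)/(2\eta)$ samples after a decrease and $3(\log\alpha)/(2\eta)$ samples after an increase. After a decrease, the direct network needs at least $\alpha/\sqrt2-1$ samples at any constant step size.

Several questions remain. Our online bounds concern hitting times and window averages, and they count synaptic updates but not the cost of neural equilibration. We do not know whether the factor $\eta^{-c_1\sqrt\theta}$ and the term $\sqrt\theta\log(1/\eta)$ in Theorem 1 can be removed. For the offline algorithm, it may be possible to replace $\Gamma$ by $\lambda_{\max}/\lambda_{\min}$ in the step size condition.

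## A Proofs of main results

All constants implicit in $O(\cdot)$ are absolute.

### A.1 Proof of Lemma 1

The matrix $Z$ is similar to $A^{-1/2}LA^{-1/2}$, so its eigenvalues $z_i$ are positive. The bounds on $\Psi$ follow from $0\le z^{-1}+\log z-1\le z^{-1}+z-2$. The bound on $\operatorname{err}$ follows from $P-I=(Z-I)Z^\top+(Z-I)^\top$.

Suppose $\operatorname{err}\le\frac12$. Then $P\succeq\frac12I$, so $A^2\preceq2C$. Next, $\operatorname{Tr}Z\ge n+\frac12\log\det P$, and $x-\log(1+x)\le x^2$ for $x\ge-\frac12$. Therefore

$$
d^2=\operatorname{Tr}P-2\operatorname{Tr}Z+n\le\operatorname{Tr}P-n-\log\det P\le\operatorname{err}^2 .
$$

Schur's inequality gives $\sum_i(z_i-1)^2\le d^2\le\frac14$. Hence $D-d^2=\sum_i(z_i-1)^2/z_i\le2d^2$. ∎

### A.2 Proof of Proposition 1

Write $\lambda=\lambda_{\max}$. As observed in the appendix of LPC, $M(t)\succeq M_0-tI$. Since $\ell(M)\le\varepsilon$ implies $\|M\|^2\le\lambda^2+\varepsilon$, the lower bound follows.

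The function $m(t):=\|M(t)\|$ is locally Lipschitz. Testing the flow on a top eigenvector gives $\dot m\le\lambda^2/m^2-1$ almost everywhere. Once $m\le2\lambda$, it remains so. If $\sigma_{\max}>2\lambda$, this happens by time

$$
\int_{2\lambda}^{\sigma_{\max}}\frac{m^2\,dm}{m^2-\lambda^2}\le\sigma_{\max}-2\lambda+\frac\lambda2\log3\le\sigma_{\max}.
$$

Thus $m\le2\lambda$ and $\ell\le4\sqrt n\lambda^2$ for $t\ge\sigma_{\max}$. The matrix $E:=M^2-C$ satisfies $\dot E=-(M^{-1}E+EM^{-1})$. For $t\ge\sigma_{\max}$, we therefore have $\frac{d}{dt}\ell^2=-4\operatorname{Tr}(M^{-1}E^2)\le-2\ell^2/\lambda$, which gives the upper bound. ∎

### A.3 Proof of Proposition 2

Following LPC, we differentiate $\ell^2$. With $E:=A^2-C$,

$$
\dot A=-(A^{-1}E+EA^{-1}),\qquad\dot E=-(2E+AEA^{-1}+A^{-1}EA).
$$

Hence $\operatorname{Tr}\dot E=-4\operatorname{Tr}E$, and the lower bound follows from $|\operatorname{Tr}E|\le\sqrt n\,\ell$. In an eigenbasis of $A$, with eigenvalues $\alpha_i$,

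$$
\frac d{dt}\ell^2=-2\sum_{i,j}\Big(2+\frac{\alpha_i}{\alpha_j}+\frac{\alpha_j}{\alpha_i}\Big)E_{ij}^2\le-8\ell^2 .
$$

Equality at $t=0$ requires $E_{ij}=0$ whenever $\alpha_i\ne\alpha_j$, which means that $A_0$ commutes with $C$. ∎

### A.4 Proof of Proposition 3

Let $\eta_j$ be the step size at time $j\le t$. The span of the two bottom eigenvectors of $M_j$ contains a unit vector $e\perp y_j$, and $0<e^\top M_{j+1}e=e^\top M_je-\eta_j$. So $\eta_j$ is smaller than the second smallest eigenvalue of $M_j$. In particular, $\eta_0<\sigma_{(2)}$ and, by Lemma 1, $\eta_t<\sqrt2\lambda_{\max}$.

Since $M_t\succeq M_0-t\eta_0I$, Lemma 1 also gives $t\eta_0\ge\sigma_{\max}-\sqrt2\lambda_{\max}$. Both claims follow, using $\eta_0=\eta_t$ in the constant case. ∎

### A.5 Notation and trace inequalities

Multiplying the inputs by $\alpha$ and the weights $W_t$ by $\sqrt\alpha$ preserves equation 1. It also preserves $Z,u,v,h,K,\Gamma$ and $R_0$. We may therefore assume

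$$
\operatorname{Tr}L=\operatorname{Tr}L^{-1}=s:=\sqrt\Gamma\ge n .
$$

Note that $\eta\le\beta\le\mu/4$, and that $\Gamma\le1/\eta$ when $\mu\le1$.

In one-step computations we drop the index $t$, mark values at time $t+1$ with a prime, and write $\mathbb E$ for $\mathbb E_t$. Let $B:=A^{-1}$. Then $\mathbb ES=P$, $BC=PA$ and $\operatorname{Tr}(AP)=su$. For positive semidefinite $X,X_1,X_2$, with $X_1,X_2$ determined by the past,

$$
\operatorname{Tr}(X_1XX_2X)\le\operatorname{Tr}(X_1X)\operatorname{Tr}(X_2X),\tag{7}
$$

$$
\mathbb E[\operatorname{Tr}(X_1S)\operatorname{Tr}(X_2S)]\le K\operatorname{Tr}(X_1P)\operatorname{Tr}(X_2P).\tag{8}
$$

Equation 7 is submultiplicativity of the trace, applied to the positive semidefinite matrices $X^{1/2}X_iX^{1/2}$. For equation 8, split $X_1$ and $X_2$ into rank-one terms and apply Cauchy–Schwarz and Assumption 1.

Define

$$
p:=\operatorname{Tr}(P)/\Gamma,\qquad q:=\operatorname{Tr}(PAP)/s,\qquad r:=\operatorname{Tr}(BP)/s .
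$$

We claim that

$$
\operatorname{Tr}(CP)\le\Gamma u^2,\qquad p\le uv,\qquad\Gamma p^2\le ur,\qquad p\le r^{2/3},\qquad v^3\le r,\qquad u^3\le q.\tag{9}
$$

The first inequality is a case of equation 7. For the next four, work in an eigenbasis of $B$ with eigenvalues $b_i$, where

$$
sv=\sum_ib_i,\qquad su=\sum_iC_{ii}b_i,\qquad\Gamma p=\sum_iC_{ii}b_i^2,\qquad sr=\sum_iC_{ii}b_i^3 .
$$

The second inequality is immediate, and the third is Cauchy–Schwarz. Hölder's inequality gives

$$
\Gamma p\le(sr)^{2/3}(\operatorname{Tr}C)^{1/3}\le\Gamma r^{2/3},\qquad sv\le(sr)^{1/3}\Big(\sum_iC_{ii}^{-1/2}\Big)^{2/3}\le sr^{1/3}.
$$

Here we used $\operatorname{Tr}C\le s^2$ and Jensen's inequality $C_{ii}^{-1/2}\le(L^{-1})_{ii}$. For the last claim, apply Cauchy–Schwarz twice in the Frobenius inner product:

$$
(su)^2=\langle L^{1/2},L^{1/2}BL\rangle^2\le s\operatorname{Tr}(LP)=s\langle B^{1/2}L,A^{1/2}P\rangle\le s^2\sqrt{uq}.
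$$

### A.6 Proof of Lemma 2

Let $\Theta:=\beta S(I+\beta S)^{-1}$. By equation 1,

$$
B'=(1+\beta)^2\tilde B,\qquad \tilde B:=(I-\Theta)B(I-\Theta).
$$

Put $\tilde u:=\operatorname{Tr}(C\tilde B)/s$, $\tilde v:=\operatorname{Tr}(\tilde B)/s$ and $\Delta:=\mathbb E\operatorname{Tr}(B\Theta)/s$.

*Step 1: the decrease of $v$.* Since $(I-\Theta)^2\preceq I-\Theta$, we have $\tilde v\le v$ and $\mathbb E\tilde v\le v-\Delta$. Also, $\Theta\succeq\beta S/(1+\beta\operatorname{Tr}S)$. By Cauchy–Schwarz and equation 8,

$$
\Delta\ge\frac\beta s\cdot\frac{(\mathbb E\operatorname{Tr}(BS))^2}{\mathbb E[\operatorname{Tr}(BS)(1+\beta\operatorname{Tr}S)]}\ge\frac{\beta r}{1+\mu p}.\tag{10}
$$

*Step 2: the change in $u$.* Write $\Theta=\beta S-X$, where $0\preceq X\preceq\beta^2\operatorname{Tr}(S)S$. Then

$$
s\tilde u=su-2\beta\operatorname{Tr}(PAS)+2\operatorname{Tr}(PAX)+\operatorname{Tr}(C\Theta B\Theta).
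$$

By Cauchy–Schwarz,

$$
\operatorname{Tr}(PAX)\le\sqrt{\operatorname{Tr}(PAPX)\operatorname{Tr}(AX)}\le\beta^2\sqrt{sq}\,\operatorname{Tr}(S)\sqrt{\operatorname{Tr}(S)\operatorname{Tr}(AS)} .
$$

Take expectations and use Cauchy–Schwarz again, together with equations 8 and 9:

$$
\frac2s\,\mathbb E\operatorname{Tr}(PAX)\le2\beta\mu\sqrt{qu\,\Gamma p^3}\le2\beta\mu u\sqrt{pqr}\le\beta q+\beta\mu^2pu^2r .
$$

Equations 7–9 and $\Theta\preceq\beta S$ give $\mathbb E\operatorname{Tr}(C\Theta B\Theta)\le s\beta\mu u^2r$. Altogether,

$$
\mathbb E\tilde u\le u-\beta q+\beta\mu(1+\mu p)u^2r.\tag{11}
$$

Now let $a:=\sqrt{8\mu}$, $\phi(u):=u/(1+au)$ and $\tilde F:=\tilde v+\phi(\tilde u)$. In the next two steps we show that

$$
\mathbb E\tilde F\le(1-4\beta)F+32\beta.\tag{12}
$$

*Step 3: the case $\mu p\le1$.* The function $\phi$ is concave with derivative $(1+au)^{-2}$. By equation 11 and $q\ge u^3$,

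$$
\mathbb E\phi(\tilde u)\le\phi(u)+\frac{-\beta u^3+2\beta\mu u^2r}{(1+au)^2}\le\phi(u)-\beta\phi(u)^3+\frac{\beta r}4 .
$$

By equation 10, $\Delta\ge\beta r/2$. Since $r\ge v^3$,

$$
\mathbb E\tilde F\le F-\beta\phi(u)^3-\beta v^3/4\le F-\beta F^3/16 .
$$

Equation 12 follows because $F^3/16\ge4F-32$.

*Step 4: the case $\mu p>1$.* Now $\Delta\ge\beta r/(2\mu p)$. Combining this with $\Gamma p^2\le ur$ and with $p\le r^{2/3}$ gives, respectively,

$$
\beta\Gamma\le2\mu^2u\Delta,\qquad\Delta\ge\frac{\beta r^{1/3}}{2\mu}\ge16\beta r^{1/3}.\tag{13}
$$

Since $\sqrt{s\tilde u}=\|L(I-\Theta)B^{1/2}\|_F$, the triangle inequality and equation 7 yield

$$
\sqrt{\tilde u}-\sqrt u\le\sqrt{\operatorname{Tr}(C\Theta)\operatorname{Tr}(B\Theta)/s}.
$$

Using $\mathbb E\operatorname{Tr}(C\Theta)\le\beta\Gamma u^2$, Cauchy–Schwarz and equation 13, we obtain

$$
\mathbb E(\sqrt{\tilde u}-\sqrt u)_+\le\sqrt{\beta\Gamma u^2\Delta}\le\sqrt2\,\mu u^{3/2}\Delta .
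$$

The increasing function $x\mapsto\phi(x^2)$ has derivative at most $2a^{-2}x^{-3}$. Hence

$$
\mathbb E\phi(\tilde u)-\phi(u)\le2\sqrt2\,\mu a^{-2}\Delta\le\Delta/2,
$$

and so $\mathbb E\tilde F\le F-\Delta/2$. Finally, $r^{1/3}\ge v$ and $r^{1/3}\ge\sqrt p>1/a\ge\phi(u)$, so $r^{1/3}\ge F/2$. Equation 13 then gives $\Delta/2\ge4\beta F$, which proves equation 12.

Because $\phi$ is concave and $\phi(0)=0$, we have $F'\le(1+\beta)^2\tilde F$. Equation 3 follows from $(1+\beta)^2(1-4\beta)\le1-2\beta$ and $32(1+\beta)^2\le40$.

*Step 5: the drift of $\Lambda$.* In both cases above, $\Delta\ge\beta\min\{v^3/2,16v\}$. This is at least $12\beta v$ when $v\ge5$. Since $\tilde v^3\le v^2\tilde v$, it follows that $\mathbb E\tilde v^3\le(1-12\beta)v^3+1500\beta$ for all $v$. Using $(1+\beta)^6(1-12\beta)\le e^{-6\beta}\le\rho^4$, we get

$$
\mathbb E(v')^3\le\rho^4v^3+O(\eta).
$$

Next, $\operatorname{Tr}A'=\rho^2\operatorname{Tr}(A(I+\beta S)^2)$. By equations 7 and 8, and the bounds $p\le uv$ and $u\le\|C\|v\le\Gamma v$,

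$$
\mathbb Eh'\le\rho^2\big(h+2\beta u+\beta\mu up\big)\le\rho^2h+2\rho^2\beta\Gamma^2(1+v^3).
$$

Add these bounds and equation 3 with the weights in equation 2. Since $\rho^2+\beta\le1$ and $1-2\beta\le\rho^2$, we obtain equation 4. ∎

### A.7 Proof of Lemma 3

Let $H:=S-I$ and $Q:=\|L^{-1/2}HA^{1/2}\|_F^2$. Substituting $A'=(I+\eta H)A(I+\eta H)$ into $\Psi$ gives the exact identity

$$
\Psi'-\Psi=2\eta\operatorname{Tr}\big(H(Z^{-1}-I)\big)+\eta^2Q+2\big[\eta\operatorname{Tr}H-\log\det(I+\eta H)\big].\tag{14}
$$

Since $\mathbb EH=ZZ^\top-I$, the first term has mean $-2\eta D$. Since $\eta H\succeq-\frac12I$, the bracket lies between $0$ and $\eta^2\|H\|_F^2$. It remains to bound $\mathbb E[Q+2\|H\|_F^2]$.

At a safe state, $v\le F_*$ and $a\phi(u)\le aF_*\le\frac12$, so $u\le2F_*$. Hence $\operatorname{Tr}P\le\Gamma uv\le2\Gamma F_*^2$. Note also that $F_*\ge1$ and $\eta K\Gamma F_*^2\le\frac1{64}$.

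By equations 7 and 8, together with $\operatorname{Tr}Z>0$ and $\operatorname{Tr}Z^{-1}\le D+2n$,

$$
\begin{aligned}
\mathbb EQ&=\mathbb E\operatorname{Tr}(L^{-1}SAS)-2\operatorname{Tr}Z+\operatorname{Tr}Z^{-1}\le Ksu\operatorname{Tr}(L^{-1}P)+D+2n,\\
\mathbb E\|H\|_F^2&\le K(\operatorname{Tr}P)^2+n .
\end{aligned}
$$

Since $\|Z\|\le1+d$, we have $\operatorname{Tr}(L^{-1}P)\le s(1+d)^2$ and $u=\operatorname{Tr}(LZ)/s\le1+d$. Separating the cases $d\le1$ and $d>1$ gives

$$
su\operatorname{Tr}(L^{-1}P)\le8\Gamma+8\Gamma F_*d^2 .
$$

Similarly, $\operatorname{Tr}P\le2n+2d^2\le\max\{4n,4d^2\}$, so $(\operatorname{Tr}P)^2\le16\Gamma+8\Gamma F_*^2d^2$. Therefore

$$
\mathbb E[Q+2\|H\|_F^2]\le42K\Gamma+(1+24K\Gamma F_*^2)D\le42K\Gamma+D/\eta,
$$

which proves equation 5.

For the offline algorithm, $H=P-I$ and $HA^{1/2}=(Z-I)LB^{1/2}+(L-A)B^{1/2}$. We have

$$
\|L^{-1/2}(Z-I)LB^{1/2}\|_F^2\le\Gamma ud^2,\qquad\|L^{-1/2}(L-A)B^{1/2}\|_F^2=D-d^2 .
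$$

Also, $\|H\|_F^2\le d^2(1+\|Z\|)^2\le2d^2(1+\operatorname{Tr}P)$. Thus $Q+2\|H\|_F^2\le(4+12\Gamma F_*^2)D\le D/\eta$. ∎

### A.8 Proof of Theorem 1

We take $c$ sufficiently small throughout. Note that $\theta\le\mu\le2\theta$. Let $N:=\lceil14\eta^{-1}\log(1/\eta)\rceil$.

*Forgetting the initialization.* Initially $v\le nR_0^{1/3}$, $h\le nR_0$ and $F\le(1+\Gamma)v$, so $\Lambda_0\le5\Gamma^2R_0$. Iterating equation 4 gives $\mathbb E_t\Lambda_{t+m}\le\rho^{2m}\Lambda_t+c_0$. Hence

$$
\mathbb E\Lambda_t\le2c_0\quad\text{for all }t\ge t_0:=\Big\lceil\frac{\log(5\Gamma^2R_0)}{2\log(1/\rho)}\Big\rceil=T_0+O(N).\tag{15}
$$

Moreover, at every state,

$$
\Psi\le\operatorname{Tr}Z+\operatorname{Tr}Z^{-1}\le\Gamma(v+h)\le\Gamma^3\Lambda\le\eta^{-3}\Lambda.\tag{16}
$$

*Remaining safe.* Let $g_t:=(1-F_t/F_*)_+\in[0,1]$, which vanishes at unsafe states. Since $F_*\ge20$, equation 3 shows that at safe states

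$$
\mathbb E_tg_{t+1}\ge1-\frac{(1-2\beta)F_t+40\beta}{F_*}\ge\Big(1-\frac{40\beta}{F_*}\Big)g_t .
$$

Iterating this for the process killed at the first unsafe state gives

$$
\Pr\nolimits_t(A_t,\dots,A_{t+m}\text{ are all safe})\ge(1-8\sqrt\mu F_t)_+\,(1-320\beta\sqrt\mu)^m.\tag{17}
$$

*Proof of (a).* Suppose $\tau_\varepsilon>t$ and $\Lambda_t\le4c_0$. By equation 17, the states at times $t,\dots,t+N$ are all safe with probability at least $2\pi$, where $\pi:=\frac14\eta^{c_2\sqrt\mu}$ and $c_2$ is an absolute constant.

Let $\chi_j$ indicate that the states at times $t,\dots,j$ are all safe and all have whitening error above $\varepsilon$. If $\chi_j=1$, then Lemma 1 gives $D_j\ge\varepsilon^2/9\ge84\mu$, and Lemma 3 gives

$$
0\le\mathbb E_j\Psi_{j+1}\le\Psi_j-\tfrac\eta2D_j\le(1-\tfrac\eta2)\Psi_j .
$$

In particular, $\Psi_j\ge\eta D_j/2\ge\eta^2$ whenever $\chi_j=1$. Using equation 16,

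$$
\mathbb E_t\chi_{t+N}\le\eta^{-2}\,\mathbb E_t[\Psi_{t+N}\chi_{t+N}]\le\eta^{-2}e^{-\eta N/2}\Psi_t\le4c_0\eta^2\le\pi .
$$

It follows that $\Pr_t(\tau_\varepsilon\le t+N)\ge\pi$.

Now set $t_i:=t_0+iN$ and $V_i:=(\Lambda_{t_i}+2c_0/\pi)\mathbf 1\{\tau_\varepsilon>t_i\}$. We claim that

$$
\mathbb E_{t_i}V_{i+1}\le V_i-c_0\mathbf 1\{\tau_\varepsilon>t_i\}.
$$

Indeed, $\mathbb E_{t_i}\Lambda_{t_{i+1}}\le\Lambda_{t_i}/4+c_0$. If $\Lambda_{t_i}>4c_0$, this alone proves the claim. Otherwise, the first term of $V_i$ rises by at most $c_0$ in expectation, while the second falls by at least $2c_0$ by the previous paragraph.

Summing over $i$ and using equation 15,

$$
\mathbb E\tau_\varepsilon\le t_0+N\sum_{i\ge0}\Pr(\tau_\varepsilon>t_i)\le t_0+\frac{N\,\mathbb EV_0}{c_0}\le t_0+N\Big(2+\frac2\pi\Big).
$$

*Proof of (b).* Let $t\ge t_0+N$, and now let $\chi_j$ indicate that the states at times $t-N,\dots,j$ are all safe. By equations 15 and 17,

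$$
\Pr(\chi_{t+J}=0)\le16c_0\sqrt\mu+320\beta\sqrt\mu\,(N+J)=O\big(\sqrt\theta\log(1/\eta)\big).
$$

By Lemma 3, the sequence $\psi_j:=\mathbb E[\Psi_j\chi_j]$ satisfies

$$
\psi_{j+1}\le\psi_j-\eta\,\mathbb E[D_j\chi_j]+42\eta\mu .
$$

Since $D\ge\Psi$, equations 15 and 16 give $\psi_t\le2c_0\eta^{-3}e^{-\eta N}+42\mu=O(\theta)$. Summing the recursion from $t$ to $t+J-1$ then gives

$$
\mathbb E[\bar D_t\chi_{t+J}]\le\frac{\psi_t}{\eta J}+42\mu=O(\theta).
$$

Markov's inequality completes the proof of (b).

*Proof of (c).* The offline iteration is deterministic. By equation 15, $F_t\le2c_0<F_*$ for all $t\ge t_0$. For these $t$, Lemma 3 gives $0\le\Psi_{t+1}\le\Psi_t-\eta D_t$. Hence

$$
\eta D_t\le\Psi_t\le2c_0\eta^{-3}e^{-\eta(t-t_0)} .
$$

By Lemma 1, $\operatorname{err}(A_t)\le\varepsilon$ as soon as $D_t\le\varepsilon^2/9$. ∎

### A.9 Proof of Proposition 4

*Proof of (a).* The matrix $G_t:=\rho I+\eta S_t$ satisfies $G_t\succeq\rho I$, so $\|A_{t+1}\|\ge\rho^2\|A_t\|$. By Lemma 1, $\|A_t\|\le\sqrt2\lambda_{\max}$ at time $t=\tau_\varepsilon$. Therefore

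$$
2\tau_\varepsilon\log\frac1\rho\ge\log\frac{\sigma_{\max}}{\sqrt2\lambda_{\max}} .
$$

This proves the claim when $\lambda_{\min}/\sigma_{\min}<2$.

Otherwise, let $e$ be a unit eigenvector of $A_0$ with eigenvalue $\sigma_{\min}$. Then $e^\top P_0e\ge4$, so $\tau_\varepsilon\ge1$. With $\omega:=e^\top\hat C_0e/e^\top Ce$,

$$
\|A_1\|\ge e^\top G_0A_0G_0e\ge\sigma_{\min}(e^\top G_0e)^2\ge\eta^2\omega^2\lambda_{\min}^4/\sigma_{\min}^3 .
$$

Since $\lambda_{\max}/\lambda_{\min}\le1/\eta$, we obtain the additional bound

$$
2\tau_\varepsilon\log\frac1\rho\ge3\log\frac{\lambda_{\min}}{\sigma_{\min}}+2\log\omega-3\log\frac1\eta-\log\sqrt2 .
$$

Offline, $\omega=1$. For Gaussian inputs, $\omega$ is the square of a standard normal variable, so $\mathbb E\log\omega$ is a finite absolute constant. Taking expectations in the two bounds proves (a).

*Proof of (b).* By conditioning on the past, we may take $t=0$. We may also assume $\delta\le\frac1{256}$. Define

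$$
Y_j:=2\eta\operatorname{Tr}\big(H_j(Z_j^{-1}-I)\big)+\eta^2Q_j\mathbf 1\{d_j\le\tfrac12\}.
$$

By equation 14, $\Psi_m\ge\sum_{j<m}Y_j$.

Write $y=Z\xi$ with $\xi$ standard normal. The random part of the trace in $Y_j$ is $\xi^\top Z^\top(I-Z)\xi$, whose variance is at most $2d^2(1+d)^2\le4(D+D^2)$. The Gaussian fourth moment formula gives

$$
\mathbb EQ=\operatorname{Tr}(L^{-1}P)\operatorname{Tr}(AP)+\|L^{-1/2}PA^{1/2}\|_F^2+\|L^{-1/2}(P-I)A^{1/2}\|_F^2 .
$$

When $d\le\frac12$, we have $\operatorname{Tr}(L^{-1}P)\in[\frac s4,\frac{9s}4]$, $\operatorname{Tr}(AP)=\operatorname{Tr}(LZ)\in[\frac s2,\frac{3s}2]$ and $\operatorname{Tr}Z^{-1}\le2n$. In that case $\mathbb EQ\ge\Gamma/8$. Also, $Q\le2(y^\top L^{-1}y)(y^\top Ay)+4n$, so Gaussian eighth moments give $\mathbb EQ^2=O(\Gamma^2)$.

Consider the martingale

$$
\Xi_m:=\sum_{j<m}(Y_j-\mathbb E_jY_j)\,\mathbf 1\{D_0+\dots+D_j\le2\delta\Gamma\}.
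$$

The variance bounds above give

$$
\mathbb E\,\Xi_J^2=O\big(\eta^2(\delta\Gamma+\delta^2\Gamma^2)+J\eta^4\Gamma^2\big)=O\big((\delta+\eta)\Gamma^2\eta^2\big).
$$

Suppose $\bar D_0\le\delta\Gamma\eta$. Then $\sum_{j<J}D_j\le2\delta\Gamma$, so every indicator in the definition of $\Xi_J$ equals 1. At most $8\delta\Gamma\le8\delta J$ indices $j<J$ have $d_j>\frac12$. Moreover, some $m\in[J/2,J)$ has $D_m\le3\delta\Gamma\eta$. For this $m$,

$$
3\delta\Gamma\eta\ge\Psi_m\ge\Xi_m-4\delta\Gamma\eta+\frac{\eta^2\Gamma}8\Big(\frac12-8\delta\Big)J .
$$

Since $\eta J\ge1$, this implies $\Xi_m\le-(\frac1{16}-8\delta)\Gamma\eta\le-\Gamma\eta/32$. By Doob's maximal inequality, the probability that this occurs for some $m\le J$ is $O(\delta+\eta)$. ∎
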